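# Exact Confidence Bounds for Compressed Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximation error of a regression model in which $N$ features are replaced by $M$ random linear combinations. For Gaussian projections, we show that this error exceeds the ridge objective at level $\lambda$ with probability at most $\mathbb P(\chi^2_M\le d_\lambda)$, whenever the effective dimension $d_\lambda$ is at most $M-3$. A reverse inequality holds when $d_\lambda\ge M+3$. Both hold for every feature covariance, and neither can be improved. We also determine, for all $M<N$ and every confidence level, the smallest constant that any data-independent projection can achieve in the approximation theorem of Maillard and Munos. A weaker tail bound extends the ridge comparison to entries with a finite fourth moment.

## 1 Problem setting

Let $(x_k,y_k)_{k\le K}$ be i.i.d. observations with $x_k\sim P_{\mathcal X}$, regression function $f^*\in L_2(P_{\mathcal X})$, and conditional noise variance at most $\sigma^2$. We are given square-integrable features $\varphi=(\varphi_1,\dots,\varphi_N)$, which span the **initial domain** $\mathcal F_N=\{f_\alpha=\alpha\cdot\varphi:\alpha\in\mathbb R^N\}$. A random $M\times N$ matrix $A$, independent of the data, defines the **compressed domain** $\mathcal G_M=\{f_{A^T\beta}:\beta\in\mathbb R^M\}$. The object of this paper is the **approximation error**

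$$\mathcal E(A)=\inf_{g\in\mathcal G_M}\|g-f^*\|_P^2 .$$

**Notations:** *The norm of $L_2(P_{\mathcal X})$ is $\|\cdot\|_P$ and the Euclidean norm is $\|\cdot\|$. We set $\Sigma=\mathbb E[\varphi(X)\varphi(X)^T]$, so that $\operatorname{tr}\Sigma=\mathbb E\|\varphi(X)\|^2$. We write $\mathcal E_0=\min_\alpha\|f_\alpha-f^*\|_P^2$, and $\alpha^+$ for the minimizer of least norm. A chi variable with $m$ degrees of freedom is denoted by $\chi_m$, and $\preceq$ is the semidefinite order.*

The main theorem of Maillard and Munos [15] covers Gaussian, sign and three-valued entries. It states that if $M\ge15\log(8K/\delta)$, then with probability at least $1-\delta$,

$$\mathcal E(A)\le\mathcal E_0+\frac{8\log(8K/\delta)}{M}\|\alpha^+\|^2\Big(\operatorname{tr}\Sigma+2\sup_x\|\varphi(x)\|^2\sqrt{\tfrac{\log(4/\delta)}{2K}}\Big).\tag{1}$$

A finer description of the problem is given by the **ridge objective** and the **effective dimension**: for $\lambda>0$,

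$$\mathcal R(\lambda)=\min_{\alpha}\big\{\|f_\alpha-f^*\|_P^2+\lambda\|\alpha\|^2\big\},\qquad d_\lambda=\operatorname{tr}\,\Sigma(\Sigma+\lambda I)^{-1}.$$

They are related to the quantities in (1) by

$$\mathcal R(\lambda)\le\mathcal E_0+\lambda\|\alpha^+\|^2,\qquad d_\lambda\le\operatorname{tr}\Sigma/\lambda.\tag{2}$$

**Our contribution:** For Gaussian $A$, we find the exact extremal probability of the event $\mathcal E(A)>\mathcal R(\lambda)$ on each side of the threshold $d_\lambda=M$ (Theorem 1). This brackets the error of each individual problem using chi-square quantiles.

We then find the optimal constant in (1) over all laws of $A$ (Theorem 2). The sample size, the supremum of the features and the lower bound on $M$ all disappear. The constant is at most $(1+o(1))/M$ whenever $\log(1/\delta)=o(M)$. Proposition 2 gives the same leading constant for the non-Gaussian laws of [15].

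**Related works:** Kabán [14] and Thanei, Heinze and Meinshausen [20] refined (1) in expectation over $A$. Slawski [18] obtained bounds that depend on the tail of the spectrum. The principle that $M$ projections act like a ridge penalty with $d_\lambda\approx M$ is known. It appears for the expected projection in [7], asymptotically in [2], and with non-asymptotic error terms under regularity assumptions in [6].

The closest high-probability tools are Gordon's escape theorem [10] and the conic phase transition of [1], whose universality is studied in [16]. These locate the threshold, but do not identify the extremal probabilities (see Section 4.2). Epperly and Webber [8] obtained exact minimax *mean-squared* errors for sketch-and-solve and the randomized SVD, with rotation-invariant embeddings as optimizers. Our results concern quantiles, and our lower bounds use the same standard reduction to rotation-invariant projections.

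## 2 Linear regression in the compressed domain

Rescaling $A$ does not change $\mathcal G_M$, so we give its entries unit variance. We call $A$ Gaussian when they are i.i.d. $\mathcal N(0,1)$. Our main tool is the following comparison, proved in Appendix A.

**Proposition 1** *Let $g\in\mathbb R^M$ and $H\in\mathbb R^{M\times n}$ have independent $\mathcal N(0,1)$ entries. Let $S=\operatorname{diag}(s_1,\dots,s_n)$ with $s_j>0$, and let $d=\sum_j s_j/(1+s_j)$. If $d\le M-3$, then*

$$\mathbb P(gg^T\preceq HSH^T)\le\mathbb P(\chi_M^2\le d).$$

*If $d\ge M+2$, the reverse inequality holds.*

For complex Gaussian entries, a formula of Gao, Smith and Clark [9] expresses the left side as the tail of a sum of Bernoulli variables. Hoeffding's comparison theorem [12] then gives the analogous statement. That case suggested Proposition 1, but the formula does not hold for real entries.

### 2.1 Approximation error

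**Theorem 1** *Let $A$ be Gaussian and $\lambda>0$.*

*(i) If $d_\lambda\le M-3$, then*
$$\mathbb P\big(\mathcal E(A)>\mathcal R(\lambda)\big)\le\mathbb P(\chi_M^2\le d_\lambda).$$

*(ii) If $d_\lambda\ge M+3$ and $\alpha^+\ne0$, then*
$$\mathbb P\big(\mathcal E(A)>\mathcal R(\lambda)\big)\ge\mathbb P(\chi_M^2\le d_\lambda-1).$$

*(iii) Fix $M$ and a positive value of $d_\lambda$. The right sides of (i) and (ii) are respectively the supremum and the infimum of the left sides over all $N$ and all problems with $\alpha^+\neq0$. For any other laws of $A$ that depend only on $(M,N)$, the supremum in (i) is at least as large.*

To read these bounds, recall Chernoff's inequality: for $x\le M$,

$$\mathbb P(\chi_M^2\le x)\le(x/M)^{M/2}e^{(M-x)/2}\le e^{-(\sqrt M-\sqrt x)^2}.\tag{3}$$

- If $M\ge(\sqrt{d_\lambda}+\sqrt{\log(1/\delta)})^2+3$, then $\mathcal E(A)\le\mathcal R(\lambda)$ with probability at least $1-\delta$, with no multiplicative loss.
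- By (ii), this number of projections is necessary up to $O(\sqrt{d_\lambda})$ at fixed $\delta$, for every covariance and every target with $\alpha^+\ne0$.

**Proof:** *Reduction to a cone.* If $\alpha^+=0$, then $\mathcal E(A)=\mathcal R(\lambda)$ and (i) is trivial. Assume $\alpha:=\alpha^+\ne0$. We work in the range of $\Sigma$, which contains $\alpha$. Let $n+1$ be its dimension, and take all inverses on this space.

By Pythagoras' theorem, $\mathcal E(A)-\mathcal E_0$ is the squared norm of the projection of $\Sigma^{1/2}\alpha$ onto $\ker(A\Sigma^{1/2})$. Hence

$$\mathcal E(A)-\mathcal E_0=\max\{(\alpha\cdot v)^2:\ Av=0,\ v^T\Sigma^{-1}v\le1\}.\tag{4}$$

Let $D=\Sigma(\Sigma+\lambda I)^{-1}$. Then $\mathcal R(\lambda)-\mathcal E_0=\lambda\alpha^TD\alpha$ and $\lambda\Sigma^{-1}=D^{-1}-I$. Set

$$C=D^{-1}-\frac{\alpha\alpha^T}{\alpha^TD\alpha},\qquad Q=C-I.$$

For every matrix $A$, (4) gives

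$$\mathcal E(A)>\mathcal R(\lambda)\iff v^TQv<0\ \text{ for some } v \text{ with } Av=0.\tag{5}$$

Let $1>\delta_1\ge\dots\ge\delta_{n+1}>0$ be the eigenvalues of $D$. Since $CD\alpha=0$, rank-one interlacing shows that $C$ has eigenvalues $0,1/p_1,\dots,1/p_n$ with $\delta_{j+1}\le p_j\le\delta_j$. In particular,

$$d_\lambda-1\le\sum_{j}p_j\le d_\lambda.\tag{6}$$

Thus $Q$ has eigenvalues $-1,1/s_1,\dots,1/s_n$, where $s_j=p_j/(1-p_j)$.

*Parts (i) and (ii).* In an orthonormal eigenbasis of $Q$, the restriction of $A$ is a standard Gaussian matrix $(g,H)$. Event (5) says that $g+Hw=0$ for some $w$ with $w^TS^{-1}w<1$. It is null if $n=0$. Otherwise it coincides with $\{gg^T\preceq HSH^T\}$ up to a null event. Since $s_j/(1+s_j)=p_j$, Proposition 1 and (6) give both claims.

*Part (iii).* Take a unit vector $\alpha\in\mathbb R^{n+1}$, $f^*=f_\alpha$, and

$$\Sigma=\mu\,\alpha\alpha^T+\mu'(I-\alpha\alpha^T),\qquad\mu,\mu'>0.\tag{7}$$

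All $p_j$ equal $p=\mu'/(\mu'+\lambda)$, and $d_\lambda=np+\mu/(\mu+\lambda)$. For the prescribed $d_\lambda$ and large $n$, we can therefore arrange $np=x$ for any positive $x\in(d_\lambda-1,d_\lambda)$. As $n\to\infty$, the law of large numbers gives $HSH^T\to xI$, so the probability tends to $\mathbb P(\chi_M^2\le x)$. Letting $x$ approach the relevant endpoint proves sharpness.

Finally, let $A$ have any law, with $M<N$. Replacing $\varphi$ by $O\varphi$, with $O$ orthogonal, preserves $\mathcal E_0$, $\mathcal R$, $d_\lambda$, $\|\alpha^+\|$ and $\operatorname{tr}\Sigma$. It amounts to replacing $A$ by $AO$. For an independent uniform $O$, the row space of $AO$ lies in a uniformly distributed $M$-dimensional subspace, and a Gaussian row space has this same uniform law. Averaging over $O$ proves the following fact, which completes (iii).

(∗) *For every threshold $t$, there is a fixed orthogonal change of features for which $\mathbb P(\mathcal E(A)>t)$ is at least its Gaussian value.* □

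### 2.2 The optimal constant

Let $1\le M<N$ and $Z=\chi_M/\chi_{N-M}$, with independent numerator and denominator. For $\delta\in(0,1)$, define $z_\delta$ and $x_\delta$ by $\mathbb P(Z\le z_\delta)=\mathbb P(\chi_M\le x_\delta)=\delta$.

**Theorem 2** *Let $c_{N,M}(\delta)=(1+\sqrt{N-1}\,z_\delta)^{-2}$. If $A$ is Gaussian, then with probability at least $1-\delta$,*

$$\mathcal E(A)\le\mathcal E_0+c_{N,M}(\delta)\,\|\alpha^+\|^2\,\mathbb E\|\varphi(X)\|^2.\tag{8}$$

*No law on $M\times N$ matrices gives this guarantee for all problems with a smaller constant. Moreover,*

$$\sup_{N>M}c_{N,M}(\delta)=\frac1{(1+x_\delta)^2}\le\frac1{\big(1+(\sqrt M-\sqrt{\log(1/\delta)})_+\big)^2}.\tag{9}$$

For example, take $M=400$, $K=10^4$ and $\delta=0.05$. The leading factor in (1) exceeds $114/M$, whereas (9) is below $1.08/M$.

**Proof:** *Upper bound.* By homogeneity, assume that $\alpha=\alpha^+$ has norm one. Put $n=N-1$, identify $\alpha^\perp$ with $\mathbb R^n$, and write $A=(g,H)$ accordingly. Let $\nu(x)=\|f_x\|_P$. For $t>0$, define the compact convex set

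$$T=\{w\in\alpha^\perp:\ t(\alpha+w)\cdot x\le\nu(x)\text{ for all }x\in\mathbb R^N\}.$$

By the Hahn–Banach theorem, $\inf_\beta\nu(\alpha-A^T\beta)\ge t$ implies that $g+Hw=0$ for some $w\in T$. We may thus assume $T\neq\emptyset$.

Let $u$ be uniform on the unit sphere of $\alpha^\perp$, and let $r=\mathbb E\max_{w\in T}w\cdot u$. We claim that

$$\mathbb P(-g\in HT)\le\mathbb P(Z\le r).\tag{10}$$

Write $H=(HH^T)^{1/2}U$. The matrix $U$ is uniform among matrices with orthonormal rows, and is independent of $y=-(HH^T)^{-1/2}g$. The vector $y$ is rotation invariant and $\|y\|$ has the law of $Z$ (Hotelling's distribution). Its density is therefore proportional to $(1+\|y\|^2)^{-N/2}$.

This density decreases with the radius, which has two consequences. Centered balls have the largest probability among sets of a given volume, and $\Psi(s)=\mathbb P(Z^M\le s)$ is concave. Normalize volume in $\mathbb R^M$ so that the unit ball has volume one. Then

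$$\mathbb P(-g\in HT)=\mathbb P(y\in UT)\le\mathbb E\,\Psi(\operatorname{vol}(UT))\le\Psi(\mathbb E\operatorname{vol}(UT)).$$

Kubota's formula and Alexandrov's inequality [17] state that $\mathbb E\operatorname{vol}(UT)\le r^M$ for every nonempty compact convex $T$. This proves (10).

For $a,b\ge0$, take $x=a\alpha+bu$ in the definition of $T$, maximize over $w$, and average over $u$:

$$t(a+br)\le\mathbb E\,\nu(a\alpha+bu).\tag{11}$$

The vector $\alpha+\sqrt n\,u$ has second moment matrix $I$, so (11) gives $t(1+\sqrt n\,r)\le\sqrt{\operatorname{tr}\Sigma}$. For $t^2=c_{N,M}(\delta)\operatorname{tr}\Sigma$ we obtain $r\le z_\delta$, and (10) yields (8).

*Lower bound.* Use (7) with $\mu=(1+\sqrt n\,z_\delta)^{-1}$ and $\mu'=(1-\mu)/n$. Then $\operatorname{tr}\Sigma=1$ and $\mathcal E_0=0$. For Gaussian $A$, (4) gives

$$\frac1{\mathcal E(A)}=\frac1\mu+\frac{n\|y\|^2}{1-\mu}.$$

The right side increases with $\|y\|$ and equals $1/c_{N,M}(\delta)$ at $\|y\|=z_\delta$. Any smaller constant is therefore exceeded with probability greater than $\delta$. By (∗), this extends to every law of $A$.

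*Proof of (9).* Let $m_j=\mathbb E\chi_j$. The Gamma-function formula for chi moments gives $\mathbb E\chi_{N-M}^M=\prod_{j=N-M}^{n}m_j\le m_n^M$. The function $s\mapsto\mathbb P(\chi_M^M\le s)$ is concave, so Jensen's inequality gives $\mathbb P(Z\le z)\le\mathbb P(\chi_M\le m_nz)$. Hence $\sqrt n\,z_\delta\ge m_nz_\delta\ge x_\delta$. Also $\sqrt n\,z_\delta\to x_\delta$ as $N\to\infty$. The last inequality in (9) follows from (3). □

**Remark 1** *Inequalities (10) and (11) hold for any seminorm $\|\cdot\|_\star$ on $\mathcal F_N$, such as an $L_p$ norm or the uniform norm when these are finite. Average (11) over $a\sim\chi_1$ and $b\sim\chi_n$. For each $\alpha$, with $\xi\sim\mathcal N(0,I_N)$, this gives with probability at least $1-\delta$*

$$\inf_{g\in\mathcal G_M}\|g-f_\alpha\|_\star\le\frac{\|\alpha\|\,\mathbb E\|f_\xi\|_\star}{\sqrt{2/\pi}+x_\delta}.$$

### 2.3 Other projections

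Sign matrices and sparse matrices are cheaper to store and apply. The next result, proved in Appendix B, covers them with a tail bound that is no longer exact.

**Proposition 2** *Let the entries of $A$ be independent and centered, with variance one and fourth moment at most $1+\kappa$, where $\kappa\ge2$. Then for every $\lambda>0$,*

$$\mathbb P\big(\mathcal E(A)>\mathcal R(\lambda)\big)\le\exp\Big(-\frac{(\sqrt M-\sqrt{d_\lambda}-1-\kappa)_+^2}{\kappa+1/2}\Big).$$

All three laws in [15] allow $\kappa=2$. By (2), they satisfy (8) with the constant $(\sqrt M-3-\sqrt{2.5\log(1/\delta)})_+^{-2}$. This is below $10/M$ throughout the range of (1), where the factor $8\log(8K/\delta)/M$ always exceeds $16/M$.

## 3 Compressed Least-Squares Regression

Assume $\|f^*\|_\infty\le L$. Let $\widehat g$ be the least-squares fit in $\mathcal G_M$, and let $\widehat g_L$ be its truncation to $[-L,L]$. This is the CLSR estimate of [15]. Theorem 11.3 of [11] states that, for fixed $A$ and a universal constant $c'$,

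$$\mathbb E\|\widehat g_L-f^*\|_P^2\le\varepsilon_KM+8\,\mathcal E(A),\qquad\varepsilon_K=c'\max\{\sigma^2,L^2\}\frac{1+\log K}{K}.\tag{12}$$

**Corollary 1** *Let $A$ be Gaussian with $M=\lceil(\sqrt{d_\lambda}+\sqrt{\log(1/\delta)})^2\rceil+3$. With probability at least $1-\delta$ over $A$,*

$$\mathbb E\|\widehat g_L-f^*\|_P^2\le\varepsilon_K\big(2d_\lambda+2\log(1/\delta)+4\big)+8\,\mathcal R(\lambda).$$

*If $\alpha^+\neq0$ and $\lambda=\sqrt{\varepsilon_K\operatorname{tr}\Sigma}/(2\|\alpha^+\|)$, the right side is at most*

$$8\|\alpha^+\|\sqrt{\varepsilon_K\operatorname{tr}\Sigma}+\varepsilon_K\big(2\log(1/\delta)+4\big)+8\,\mathcal E_0 .$$

**Proof:** Theorem 1(i) and (3) give $\mathcal E(A)\le\mathcal R(\lambda)$ with the stated probability. Insert this and $M\le2d_\lambda+2\log(1/\delta)+4$ into (12). The second bound follows from (2). □

In [15], a factor $\sqrt{\log(K/\delta)}$ multiplies the leading term. Here the confidence level enters only through a term of order $\log K\log(1/\delta)/K$.

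**Remark 2** *Conditionally on the inputs, and for constant noise variance, the expected in-sample error of $\widehat g$ is exactly $\mathcal E(A)+\sigma^2\dim(\mathcal G_M)/K$, with both terms computed under the empirical measure. Both halves of Theorem 1 then apply to the risk itself.*

**Complexity of CLSR:** The algorithm is unchanged and costs $O(NKM+KM^2)$ operations, with $M=O(d_\lambda+\log(e/\delta))$.

## 4 Discussion

### 4.1 The effective dimension

Suppose that the $j$-th eigenvalue of $\Sigma$ is $O(j^{-b})$ for some $b>1$ and that $\|\alpha^+\|$ is bounded. This is the case for the rescaled orthonormal features of [15] when the target is smooth enough. Then $d_\lambda=O(\lambda^{-1/b})$. Choosing $\lambda$ of order $M^{-b}$ so that $d_\lambda\le M/4$ gives, for $M\ge4$,

$$\mathcal E(A)-\mathcal E_0=O(M^{-b})\quad\text{with probability at least }1-e^{-M/4}.$$

Bound (1) gives only $O(\log(K/\delta)/M)$ in this setting.

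### 4.2 Comparison with other methods

Gordon's theorem [10], applied to the cone in (5), gives a failure probability of the form $\exp(-(\sqrt M-\sqrt{d_\lambda}-O(1))_+^2/2)$. Together with [1], it already accounts for the location of the Gaussian threshold, the order of its width, and the leading term $1/M$ in (9).

What Theorems 1 and 2 add is the exact answer. Even after the relaxation (3), the exponent is twice Gordon's. The failure probability also vanishes like $d_\lambda^{M/2}$ as $d_\lambda\to0$, whereas Gordon's bound stays above $e^{-M/2}$. By the lower bounds, no other analysis and no other data-independent projection can improve these guarantees in terms of the same quantities.

Some gap between $d_\lambda$ and $M$ is needed in Theorem 1(i). In (7), take $n=M$, let $p\to1$, and choose $\mu$ small enough that $d_\lambda<M$. The failure probability then tends to one. We do not claim that the gap $3$ is the smallest possible.

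## 5 Conclusion

Outside the window $|d_\lambda-M|<3$, the chi-square law gives the exact extremal probability that Gaussian compression does worse than the ridge objective. Gaussian projections also attain the best constant in the bound of Maillard and Munos at every confidence level. The exact worst case for sign matrices, and for guarantees that hold for all targets simultaneously, is not settled here.

## A Proof of Proposition 1

**Proof:** We deform $HSH^T$ into $dI$ and show that the probability is monotone along the way. The path is modeled on the thinning interpolation between Bernoulli sums and the Poisson law, as used in [13].

**Step 1: the path.** Denote the given values by $s_j^0$. For $t\in[0,1]$, put

$$p_j=(1-t)\frac{s_j^0}{1+s_j^0},\qquad s_j=\frac{p_j}{1-p_j},\qquad\tau=td,\qquad W=\tau I+HSH^T,$$

where $S=\operatorname{diag}(s_j)$ now depends on $t$. For all $t$ we have $\tau+\sum_jp_j=d$, and

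$$(1-t)\dot W=(d-\tau)I-HS(I+S)H^T.$$

Let $h(t)=\mathbb P(gg^T\preceq W)=\mathbb EF(W)$, where

$$F(W)=(2\pi)^{-M/2}\sqrt{\det W}\int_{\|y\|\le1}e^{-y^TWy/2}\,dy$$

is the Gaussian measure of the ellipsoid $\{W^{1/2}y:\|y\|\le1\}$. The function $h$ is continuous on $[0,1]$. Its value at $0$ is the probability to be bounded, and $h(1)=\mathbb P(\chi_M^2\le d)$.

For $t\in(0,1)$ we have $|\frac{d}{dt}F(W)|\le\frac12(1+M/\tau)\|\dot W\|_{\rm op}$, so we may differentiate under the expectation. Fix such a $t$. It remains to find the sign of $h'(t)$.

**Step 2: the derivative.** The ellipsoid has support function $(\theta^TW\theta)^{1/2}$. Its boundary point with unit normal $\theta$ is $W\theta/(\theta^TW\theta)^{1/2}$, and its surface element is $\det W\,(\theta^TW\theta)^{-(M+1)/2}d\theta$. Integrating the normal velocity against the Gaussian density gives

$$\frac d{dt}F(W)=\frac1{2(2\pi)^{M/2}}\int_{\|\theta\|=1}\frac{\theta^T\dot W\theta\ \det W}{(\theta^TW\theta)^{(M+2)/2}}\exp\Big(-\frac{\|W\theta\|^2}{2\theta^TW\theta}\Big)d\theta.$$

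The integrand is bounded by a polynomial in $H$. By rotation invariance its expectation does not depend on $\theta$, so we take $\theta=e_1$.

Let $a$ be the first row of $H$, and let $G$ consist of the other rows. Define

$$w=\tau+\sum_js_ja_j^2,\qquad\rho=\tau+\sum_js_j(1+s_j)a_j^2,\qquad b=Sa/\sqrt w.$$

Then $W_{11}=w$, $(1-t)\dot W_{11}=d-\rho$, $\|We_1\|^2/w=w+\|Gb\|^2$, and $1+\|b\|^2=\rho/w$. Taking the Schur complement of $W_{11}$ shows that $h'(t)$ is a positive multiple of

$$\mathbb E\Big[(d-\rho)\,w^{-M/2}e^{-w/2}\,e^{-\|Gb\|^2/2}\det\big(\tau I+G(S-bb^T)G^T\big)\Big].\tag{13}$$

We integrate over $G$ with $a$ fixed. The factor $e^{-\|Gb\|^2/2}$ has mean $(w/\rho)^{(M-1)/2}$. Weighting by it leaves the rows of $G$ independent and centered Gaussian, with covariance $\Gamma=(I+bb^T)^{-1}$.

By the principal-minor expansion and the Cauchy–Binet formula, the expected determinant under this weighted law is $(M-1)!$ times the coefficient of $\zeta^{M-1}$ in $e^{\tau\zeta}\det(I+\zeta\Gamma(S-bb^T))$. The matrix determinant lemma gives

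$$\begin{aligned}\det\big(I+\zeta\Gamma(S-bb^T)\big)&=\frac w\rho\det\big(I+\zeta S+(1-\zeta)bb^T\big)\\&=\frac{\det(I+\zeta S)}\rho\Big(\tau+\sum_j\frac{s_j(1+s_j)a_j^2}{1+\zeta s_j}\Big).\end{aligned}$$

To express the coefficient, let $J$ be the sum of a Poisson$(\tau)$ variable and Bernoulli$(p_j)$ variables $J_1,\dots,J_n$, all independent. Its generating function is $e^{\tau(\zeta-1)}\prod_j\frac{1+\zeta s_j}{1+s_j}$. Add an index $0$ with $J_0=p_0=s_0=0$, and set

$$\pi_j=\mathbb P(J-J_j=M-1)>0\quad(0\le j\le n),\qquad\Lambda=\tau\pi_0+\sum_{j\ge1}\pi_js_ja_j^2.$$

The coefficient equals $\Lambda/\rho$ times a positive number independent of $a$. Substituting in (13), we find that

$$h'(t)\ \text{ has the sign of }\ d-\widetilde{\mathbb E}\rho,\tag{14}$$

where, under $\widetilde{\mathbb E}$, the density of $a$ is proportional to $\Lambda\,w^{-1/2}\rho^{-(M+1)/2}e^{-(w+\|a\|^2)/2}$.

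**Step 3: two auxiliary variables.** Given $a$, draw independently $z\sim\chi^2_{M+1}/\rho$ and $\eta\sim\chi_1^2/w$. The powers of $\rho$ and $w$ cancel in the joint density. Put

$$q_j=\frac1{1+zs_j+\eta p_j},\qquad u_j=\frac{s_j}{1+zs_j}\qquad(0\le j\le n).$$

Given $(z,\eta)$, the law of $a$ is the product of the laws $\mathcal N(0,q_j/(1+s_j))$, weighted by $\Lambda$.

Let $\omega_0=\tau$ and $\omega_j=p_j$ for $j\ge1$. From now on sums run over $0\le j\le n$, so $\sum_j\omega_j=d$. Weighting by $\Lambda$ adds $\operatorname{Cov}(\cdot,\Lambda)/\mathbb E\Lambda$ to each Gaussian mean. Therefore

$$\widetilde{\mathbb E}[\rho\mid z,\eta]=\tau+\sum_js_jq_j+2\,\frac{\sum_j\omega_j\pi_jq_j\cdot s_jq_j}{\sum_j\omega_j\pi_jq_j},\qquad\widetilde{\mathbb E}[w\mid z,\eta]\ge\sum_j\omega_jq_j.\tag{15}$$

Let $\bar u(z)=d^{-1}\sum_j\omega_ju_j$. Direct calculation, using $u_j-p_j=(1-z)p_ju_j$, gives

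$$u_j-s_jq_j=\eta\,\omega_jq_ju_j\ge0,\qquad\tau+\sum_ju_j=d+(1-z)d\,\bar u.\tag{16}$$

Since $u_j$ increases with $s_j$, Chebyshev's sum inequality gives

$$\sum_j\omega_jc_ju_j\le\bar u\sum_j\omega_jc_j\quad\text{whenever $c_j$ is nonincreasing in $s_j$}.\tag{17}$$

*Lower estimate.* Drop the nonnegative fraction in (15). Then use (16), followed by (17) with $c_j=q_j$:

$$\widetilde{\mathbb E}[\rho\mid z,\eta]\ge d+(1-z)d\,\bar u-\bar u\,\widetilde{\mathbb E}[\eta w\mid z,\eta].$$

Given $(a,z)$, the variable $\eta w$ is $\chi_1^2$ and has mean one. Hence

$$\widetilde{\mathbb E}[\rho\mid z]\ge d(1-z\bar u)+(d-1)\bar u.\tag{18}$$

*Upper estimate, when $d\le M-3$.* For $i\ne j$ and $J'=J-J_i-J_j$,

$$\pi_i-\pi_j=(p_j-p_i)\big[\mathbb P(J'=M-2)-\mathbb P(J'=M-1)\big].$$

Darroch's theorem [5] states that a sum of independent Bernoulli variables is unimodal, with its modes within distance one of its mean. Approximate the Poisson variable by binomials of the same mean. Since $M-2\ge d+1\ge\mathbb EJ'+1$, the bracket is nonnegative. Thus $\pi_j$ is nonincreasing in $s_j$.

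Using $s_jq_j\le u_j$ in (15), and then (17) with $c_j=\pi_jq_j$, we obtain

$$\widetilde{\mathbb E}[\rho\mid z]\le d(1-z\bar u)+(d+2)\bar u.\tag{19}$$

**Step 4: integration by parts.** Let $\phi(z)=\bar u/(1-z\bar u)$. Since $z\bar u\le1-\tau/d$, this function is positive and bounded. It has two monotonicity properties:

- $z\phi$ is nondecreasing, because $z\bar u$ is.
- $\phi$ is nonincreasing, because $1/\phi=1/\bar u-z$ and $-\bar u'=d^{-1}\sum_j\omega_ju_j^2\ge\bar u^2$.

Hence $-\phi\le z\phi'\le0$. Integration by parts in the Gamma law of $z$ given $a$ yields

$$\widetilde{\mathbb E}[\rho z\phi]=\widetilde{\mathbb E}[(M+1)\phi+2z\phi'],\qquad\text{so}\qquad(M-1)\widetilde{\mathbb E}\phi\le\widetilde{\mathbb E}[\rho z\phi]\le(M+1)\widetilde{\mathbb E}\phi.$$

Multiply (18) and (19) by $1+z\phi=(1-z\bar u)^{-1}$, take expectations, and subtract $\widetilde{\mathbb E}[\rho z\phi]$. This gives

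$$\widetilde{\mathbb E}\rho\ge d+(d-M-2)\,\widetilde{\mathbb E}\phi\quad\text{always},\qquad\widetilde{\mathbb E}\rho\le d+(d+3-M)\,\widetilde{\mathbb E}\phi\quad\text{if }d\le M-3.$$

By (14), $h$ is nondecreasing if $d\le M-3$, and nonincreasing if $d\ge M+2$. Comparing $h(0)$ with $h(1)$ concludes the proof. □

## B Proof of Proposition 2

**Proof:** We use a resolvent potential, following the barrier method of [3, 19] and its sharp forms in [4, 21]. Here the potential is defined on the kernel of $A$, and the barrier is reoptimized after each row.

For a row $a$ and a symmetric matrix $B$, expanding the square gives

$$\mathbb E\,a^TBa=\operatorname{tr}B,\qquad\operatorname{Var}(a^TBa)\le\kappa\operatorname{tr}B^2.\tag{20}$$

Assume $\alpha^+\ne0$, and let $Q$ be as in (5). Let $V_m$ be the set of vectors in the range of $\Sigma$ that are orthogonal to the first $m$ rows. Let $Q_m$ be the compression of $Q$ to $V_m$, and let $\Omega_m$ be the event that $Q_m$ has a negative eigenvalue. These events decrease with $m$, and by (5) we must bound $\mathbb P(\Omega_M)$.

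On $\Omega_m$, define

$$\Delta_m=\min\{\operatorname{tr}(I+xQ_m)^{-1}:\ x\ge0,\ I+xQ_m\succ0\}>0.$$

The minimum exists because the trace diverges at the right end of the admissible interval. The eigenvalues of $Q$ are $-1$ and $1/p_j-1$, so (6) gives

$$\Delta_0\le\min_{0<x<1}\Big(\frac1{1-x}+\frac{d_\lambda}x\Big)=(1+\sqrt{d_\lambda})^2.$$

Condition on the first $m$ rows, and suppose that $\Omega_m$ holds. Let $B=(I+xQ_m)^{-1}$ at the minimizer, extended by zero on $V_m^\perp$. Either $x=0$ or the derivative in $x$ vanishes, and in both cases

$$\operatorname{tr}B^2=\operatorname{tr}B=\Delta_m.$$

For the next row $a$, put $X_i=a^TB^ia/\Delta_m$ for $i=1,2$. By (20) and $\operatorname{tr}B^4\le\Delta_m^2$,

$$\mathbb EX_1=\mathbb EX_2=1,\qquad\mathbb EX_2^2\le1+\kappa,\qquad\mathbb EX_1X_2\le c:=1+\kappa/\sqrt{\Delta_m}.$$

If $Ba\ne0$, the inverse of $I+xQ_{m+1}$, extended by zero, is $B-Baa^TB/(a^TBa)$. Thus $\Delta_{m+1}\le\Delta_m-X_2/X_1$ on $\Omega_{m+1}$, with the convention $0/0=0$. The function $\psi(\Delta)=\Delta+2\kappa\sqrt\Delta$ is concave and $\psi'(\Delta_m)=c$, so on the same event

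$$\psi(\Delta_{m+1})\le\psi(\Delta_m)-cX_2/X_1.$$

Let $\theta>0$. The inequality $1-e^{-y}\ge y/(1+y)$, followed by Cauchy–Schwarz, gives

$$1-\mathbb Ee^{-\theta cX_2/X_1}\ge\mathbb E\frac{\theta cX_2}{X_1+\theta cX_2}\ge\frac{\theta c}{\mathbb E[X_2(X_1+\theta cX_2)]}\ge\frac\theta{1+(1+\kappa)\theta}.$$

Each row therefore multiplies $\mathbb E[\mathbf 1_{\Omega_m}e^{\theta\psi(\Delta_m)}]$ by at most

$$\frac{1+\kappa\theta}{1+(1+\kappa)\theta}\le\exp\Big(-\frac\theta{1+(\kappa+1/2)\theta}\Big),$$

where we used $\log(v/u)\ge2(v-u)/(v+u)$ for $v\ge u>0$.

Put $r=1+\kappa+\sqrt{d_\lambda}$, so that $\psi(\Delta_0)\le r^2$. Since $\psi\ge0$,

$$\mathbb P(\Omega_M)\le\exp\Big(\theta r^2-\frac{M\theta}{1+(\kappa+1/2)\theta}\Big).$$

If $\sqrt M\le r$, the claim is trivial. Otherwise, choose $\theta$ so that $1+(\kappa+1/2)\theta=\sqrt M/r$. The exponent becomes $-(\sqrt M-r)^2/(\kappa+1/2)$. □
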